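\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Time--Accuracy Trade-offs for Seasonal\\ Cluster-wise Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized cluster-wise linear regression (CLR) partitions entities, each with several observations, into $K$ clusters of a given minimum size, so as to minimize the total squared error of one regression per cluster. Its motivating case is the clustering of stock keeping units (SKUs), where the regression has $r$ promotional predictors and one dummy per season. We study this case on arbitrary data when each SKU is sold in a window of consecutive weeks and has its own number of observations per week. The numbers $K$ and $r$ are fixed. The number of seasons and the minimum size belong to the input, whose length is $N$. We give a deterministic dynamic program that attains ratio $1+\varepsilon$ in time $N^{O(\log N)}$ for each fixed $\varepsilon>0$, and ratio $\rho$ in time $N^{O(\log N/\log\rho)}$ for $\log^2N\le\rho\le N$. Under the Exponential Time Hypothesis, for $K\ge3$ and $r\ge1$, the first exponent is optimal up to a factor $O(\log\log N)$, and the second is optimal up to a constant factor for $\rho$ up to a fixed power of $N$. Under the same assumptions, polynomial time therefore suffices for every ratio $N^{\gamma}$ with fixed $\gamma>0$, and for no ratio $N^{o(1)}$.
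\end{abstract}

\section{Introduction}

In marketing and economics, entities are often grouped according to the regression model that fits them. The groups determine the regressions and the regressions determine the groups, so both have to be found together. Cluster-wise linear regression (CLR) does so by minimizing the total squared error over all partitions.

A typical user is a retailer who forecasts the weekly sales of stock keeping units (SKUs) from a few promotional predictors and one dummy variable per season. A single SKU has too little data for so many dummies, so SKUs are pooled into a few clusters, none of which may be too small. The records are uneven. Some products are sold all year and others only in summer. Some have a long history in many stores and others do not.

Park \textit{et al.} \cite{Park} introduced generalized CLR, in which an entity has several observations, to model this SKU clustering problem. They proved that generalized CLR is NP-hard, solved instances with about twenty SKUs by column generation, and compared four heuristics on larger instances. Their experiments weigh running time against solution quality. They leave open what quality can be guaranteed in a given amount of time.

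We answer this question when every SKU is sold in a window of consecutive weeks, with a number of observations per week that depends on the SKU. The number $K$ of clusters and the number $r$ of promotional predictors are fixed, and $N$ denotes the input length. We assume nothing about the distribution of the data, the separation of the clusters, or the conditioning of the regressions. There are three contributions.
\begin{enumerate}[noitemsep]
\item For each fixed $\varepsilon>0$, we find a partition within a factor $1+\varepsilon$ of the optimum in time $N^{O(\log N)}$. The minimum cluster size is respected exactly.
\item With less memory, the same algorithm attains ratio $\rho$ in time $N^{O(\log N/\log\rho)}$ for $\log^2N\le\rho\le N$.
\item Under the Exponential Time Hypothesis (ETH), ratio $\rho$ requires time $N^{\Omega(\log N/\log\rho)}$ for $\rho$ between $\log N$ and a fixed power of $N$. This holds already for three clusters and one promotional predictor.
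\end{enumerate}
Thus, under ETH and for $K\ge3$ and $r\ge1$, every polynomial-time heuristic is off by a polynomial factor on some instances, although almost optimal partitions can be found in quasi-polynomial time. These are worst-case statements. The hard instances have many seasons, and their SKUs have very different numbers of observations per week. We do not claim that the algorithm is practical.

Section \ref{sec:form} formulates the problem and states the lower bound. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:perf} states its guarantees. The longer proofs are in Appendix \ref{app}. We first review related work.

\subsection{Literature Review}

Algorithms for CLR include the exchange heuristic of Sp\"ath \cite{Spath}, the integer programming approach of Bertsimas and Shioda \cite{BS}, and the exact column generation method of Carbonneau \textit{et al.} \cite{CCH}. Regression with cluster-specific time dummies is known in econometrics as the grouped fixed effects model of Bonhomme and Manresa \cite{BM}. Chetverikov and Manresa \cite{CM} give estimators for it that are easy to compute, with guarantees that rest on a statistical model.

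If $r=0$ and every SKU is observed once in every season, our problem is minimum sum-of-squares clustering. For fixed $K$ it has a linear-time approximation scheme, due to Kumar \textit{et al.} \cite{KSS}. Ding and Xu \cite{DX} and Bhattacharya \textit{et al.} \cite{BJK} give polynomial-time schemes under size constraints. Eiben \textit{et al.} \cite{Eiben} treat the unconstrained problem with a bounded number of missing entries per point. A short selling window leaves an unbounded number of entries missing.

The closest algorithmic work concerns gapless minimum error correction in haplotype assembly. There, binary strings that are observed on intervals are assigned to two binary centers. Cilibrasi \textit{et al.} \cite{Cil} prove NP-hardness, Bonizzoni \textit{et al.} \cite{Bon} give a logarithmic ratio, and Garg and M\"omke \cite{GM} give a quasi-polynomial approximation scheme. Like Garg and M\"omke, we group intervals that share a point and sample from blocks of geometrically growing size. Their problem has no predictors and no size constraint. The linear program that prices our samples, and the decomposition that keeps only $O(\log N)$ samples in memory, do not appear in their work. We discretize regression coefficients by the volume sampling results of Derezi\'nski and Warmuth \cite{DW}, whose simplest case is the sampling lemma of Inaba \textit{et al.} \cite{IKI}.

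Quasi-polynomial approximation thresholds are known for dense constraint satisfaction problems, through the work of Aaronson \textit{et al.} \cite{AIM}. Manurangsi and Raghavendra \cite{MR} obtain a trade-off for those problems of the same shape as ours. As is usual in such reductions, we list all assignments to blocks of Boolean variables. We need no probabilistically checkable proofs. Instead, we make two clusters behave as stacks and use the classical simulation of a tape by two stacks.

\section{Problem Formulations}\label{sec:form}

\subsection{Least Squares Formulation}

Write $[g]=\{1,\dots,g\}$. Intervals consist of integers, and logarithms have base two. SKU $i\in[I]$ is sold during a nonempty interval $W_i$ of weeks, called its \emph{window}. In each week $t\in W_i$ it has $\ell_i\ge1$ observations $(x_{itl},y_{itl})\in\mathbb Q^r\times\mathbb Q$, $l\in[\ell_i]$. For example, $\ell_i$ may be the number of stores that carry the SKU, or the number of years in which it was sold during the same part of the year.

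There are $P$ seasons, and two weeks have the same season if they are congruent modulo $P$. Windows may be longer than $P$. The error of a cluster $C\subseteq[I]$ is
\[
\SSE(C)=\min_{\beta,\,c}\ \sum_{i\in C}\sum_{t\in W_i}\sum_{l=1}^{\ell_i}\bigl(y_{itl}-\beta^\top x_{itl}-c_t\bigr)^2,
\]
where $\beta\in\mathbb R^r$ and $c$ is a real sequence of period $P$. Given a minimum size $n\ge1$ with $Kn\le I$, the \emph{SKU clustering problem} is
\begin{equation}\label{eq:main}
\OPT=\min\Bigl\{\sum_{k=1}^K\SSE(C_k)\ :\ (C_1,\dots,C_K)\text{ partitions }[I],\ |C_k|\ge n\text{ for all }k\Bigr\}.
\end{equation}
This is generalized CLR \cite{Park} with $r$ promotional predictors and $P$ seasonal dummies.

The input lists every observation and gives $P$ in unary, so $P\le N$ and $\sum_i\ell_i|W_i|\le N$. An algorithm has \emph{ratio} $\rho(N)$ if it returns a feasible partition with error at most $\rho(N)\OPT$. Bounds on the ratio and the running time are understood to hold, for all large $N$, on every instance of length at most $N$. ETH \cite{IP} states that, for some $s>0$, no deterministic algorithm decides 3-SAT on $v$ variables in time $O(2^{sv})$.

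\begin{theorem}\label{thm:lower}
Assume ETH and fix $K\ge3$ and $r\ge1$. There is a constant $\gamma>0$ with the following property. Let $\rho$ be a nondecreasing function, computable in polynomial time, with $\log N\le\rho(N)\le N^\gamma$ for all large $N$. Then no deterministic algorithm for \eqref{eq:main} has ratio $\rho(N)$ and running time $O\bigl(N^{\gamma\log N/\log\rho(N)}\bigr)$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. It combines three features of the model. The promotional predictor lets a family of SKUs look identical in one cluster and pairwise incompatible in another. The minimum size forces the latter cluster to take one member of each family, and this choice stores a block of bits. The unequal values $\ell_i$ let a cluster hold many such blocks at once, because a SKU with few observations is hardly affected by the small signals that SKUs with many observations exchange.

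Two of our assumptions are needed for any finite ratio. Take $r=0$ and $n=\ell_i=1$, and give SKU $i$ the constant response $i$. Then $\OPT=0$ exactly when the SKUs can be split into $K$ groups within which no season is shared. If $K$ is part of the input, this is circular-arc coloring. If $K=3$ and $W_i$ may be any two weeks, it includes 3-edge-coloring of cubic graphs. Both problems are NP-complete \cite{GJMP,Hol}.

\subsection{Discrete Formulation}

We next restrict the coefficients to finite lists. Throughout, $1/\eta$ is a positive integer.

\begin{lemma}\label{lem:disc}
For fixed $r$ and $\eta$, one can list in polynomial time pairs $(\beta,\mathcal C)$, with $\beta\in\mathbb Q^r$ and $\mathcal C\subset\mathbb Q$ finite and nonempty, such that the following holds. For every cluster $C$, there are a listed pair and a periodic sequence $c$ with values in $\mathcal C$ such that $(\beta,c)$ has error at most $(1+\eta)^2\SSE(C)$ on $C$.
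\end{lemma}

The proof is in Appendix \ref{app:disc}. The algorithm tries every choice of one pair $(\beta_k,\mathcal C_k)$ per cluster. Given this choice, let
\[
g_{ikt}(c)=\frac1{\ell_i}\sum_{l=1}^{\ell_i}\bigl(y_{itl}-\beta_k^\top x_{itl}-c\bigr)^2\quad\text{for }t\in W_i,
\]
and let $g_{ikt}=0$ for $t\notin W_i$. The remaining problem is
\begin{equation}\label{eq:disc}
\min\ \sum_{i,k,t}z_{ik}\,\ell_i\,g_{ikt}(c_{kt})\quad\text{subject to}\quad\sum_kz_{ik}=1,\quad\sum_iz_{ik}\ge n,\quad z\ge0,
\end{equation}
where $c_{kt}\in\mathcal C_k$ has period $P$ in $t$. For fixed $c$ this is a transportation problem, so an optimal integral $z$ can be found in polynomial time.

Shifting a window by a multiple of $P$ changes nothing. We may therefore assume that each window either lies in $[1,P]$ or contains both $0$ and $1$. In the second case we say that the SKU \emph{wraps}. All windows then lie in $[-N,N]$.

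\section{Algorithms}\label{sec:alg}

Our algorithm splits the year recursively. At each split it pays for the SKUs whose windows are cut and replaces them by a few weighted SKUs. Only these are remembered further down.

\subsection{Plans}

A \emph{cut tree} has a root with interval $[1,P]$. A node $v$ with interval $R$ has a \emph{cut} $t\in R$. Its \emph{parts} are $\{t\}$ and, when nonempty, the intervals of $R$ to the left and to the right of $t$. These last two are the intervals of its children. Its \emph{class} $B_v$ consists of the SKUs with $t\in W_i\subseteq R$.

We add one node $v_0$ outside the tree. It has interval $[-N,N]$, cut $0$, three parts defined in the same way, and no children. Its class consists of the SKUs that wrap. Every SKU belongs to exactly one class.

A \emph{summary} is a matrix $w=(w_{ik})$ whose entries are nonnegative multiples of $\eta$. It defines the functions $S^w_{kt}(c)=\sum_iw_{ik}\,g_{ikt}(c)$. A \emph{plan} consists of
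\begin{itemize}[noitemsep]
\item a cut tree;
\item for each node $v$, nonnegative integers $\nu_{v1},\dots,\nu_{vK}$ with sum $|B_v|$, such that $\sum_v\nu_{vk}\ge n$ for every $k$;
\item for each part $A$ of each node, a summary $w^A$ with $w^A_{ik}=0$ whenever $W_i\cap A=\emptyset$.
\end{itemize}
Here and below the nodes include $v_0$. The \emph{price} $\pi_v$ of node $v$ is the value of the linear program
\begin{align}
\min\ &\sum_{t\in R}\sum_{k}\varphi_{kt}\label{eq:price}\\
&\varphi_{kt}\ \ge\ \sum_{i\in B_v}z_{ik}\,\ell_i\,g_{ikt}(c)-S^{w^A}_{kt}(c)&&A\text{ a part of }v,\ t\in A,\ k\in[K],\ c\in\mathcal C_k,\label{eq:dom}\\
&\sum_kz_{ik}=1,\quad\sum_{i\in B_v}z_{ik}=\nu_{vk},\quad z\ge0.\nonumber
\end{align}
It is the largest amount by which the summaries can understate the error of the class, under the best fractional assignment. It may be negative. The \emph{value} of the plan is
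\begin{equation}\label{eq:value}
\sum_v\pi_v+\min_{c}\ \sum_v\ \sum_{A\text{ part of }v}\ \sum_{t\in A}\sum_kS^{w^A}_{kt}(c_{kt}),
\end{equation}
with $c$ as in \eqref{eq:disc}.

\medskip
\noindent\textbf{Example} Let a class consist of 100 identical SKUs with $\ell_i=1$, and let $\nu_v=(60,40)$. If every part gives one of these SKUs the weights $60$ and $40$, the price is zero. With weights $50$ and $40$, the price is the largest error that ten such SKUs could have in the first cluster. A plan therefore cannot hide error by choosing a misleading summary.

\subsection{Dynamic Programming Algorithm}

For a summary $w$, let $w|_A$ be obtained by setting to zero the entries of SKUs whose windows miss $A$. Let $A$ be a part of a node of the tree. Its \emph{load} is $w|_A$, where $w$ is the sum of $w^A$ and of the summaries of those parts of the node's ancestors that contain $A$. A summary is \emph{$M$-small} if it has at most $M$ nonzero entries, each at most $8N^3$. A plan has \emph{width} at most $M$ if all loads, and the three summaries of $v_0$, are $M$-small. In that case all its summaries are $M$-small.

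\begin{algorithm}[ht]
\caption{DP($\eta,M$)}\label{alg}
\begin{algorithmic}[1]
\FOR{each choice of $K$ pairs $(\beta_k,\mathcal C_k)$ from Lemma \ref{lem:disc}}
\STATE Find a plan of least value among those of width at most $M$, and a minimizer $c$ in \eqref{eq:value}
\STATE Solve \eqref{eq:disc} for this $c$ to obtain a partition
\ENDFOR
\STATE Return the partition with the least error
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} gives the outline. To carry out Line 2, we enumerate the sizes and summaries of $v_0$. For $t\in[1,P]$, let $h_{kt}(c)$ be the sum of $S^{w^A}_{kt'}(c)$ over all parts $A$ of $v_0$ and all $t'\in A$ congruent to $t$ modulo $P$.

A state consists of an interval $R\subseteq[1,P]$, an $M$-small load $u$, and a vector $\nu$ that counts, for each cluster, the SKUs with windows in $R$. We compute
\begin{equation}\label{eq:dp}
\mathcal V(R,u,\nu)=\min\Bigl\{\pi+\sum_k\min_{c\in\mathcal C_k}\bigl(S^{u+w^{\{t\}}}_{kt}(c)+h_{kt}(c)\bigr)+\sum_{A\ne\{t\}}\mathcal V\bigl(A,(u+w^A)|_A,\nu_A\bigr)\Bigr\}.
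\end{equation}
The minimum is over the cut $t\in R$, the summaries $w^A$ of the parts for which $(u+w^A)|_A$ is $M$-small, and the ways of dividing $\nu$ among the class and the children. The number $\pi$ is the resulting price \eqref{eq:price}. Finally we minimize $\pi_{v_0}+\mathcal V([1,P],0,\nu)$ subject to $\nu_{v_0k}+\nu_k\ge n$ for all $k$.

\begin{lemma}\label{lem:dp}
For fixed $K$, $r$ and $\eta$, and for $M\ge1$, Algorithm \ref{alg} runs in time $N^{O(M)}$. It returns a feasible partition whose error is at most the value of every plan of width at most $M$, for every choice in Line 1.
\end{lemma}

\noindent\textit{Proof:} The minimum in \eqref{eq:value} separates over seasons and clusters. Each $t\in[1,P]$ is the cut of exactly one node of the tree, and the middle term of \eqref{eq:dp} is the contribution of its season. Hence \eqref{eq:dp} finds a plan of least value. There are $N^{O(M)}$ states and $N^{O(M)}$ choices per state, and each linear program has polynomial size.

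Now take optimal solutions $z$ of the programs \eqref{eq:price}, and the minimizer $c$. Together they are feasible for \eqref{eq:disc}. Summing \eqref{eq:dom} at $c_{kt}$ shows that their error is at most the value of the plan. The partition found in Line 3 is at least as good. \qed

\section{Performance Guarantees}\label{sec:perf}

By Lemma \ref{lem:dp}, it is enough to show that a narrow plan of low value exists. Its construction may use an optimal solution. We give two constructions.

\begin{theorem}\label{thm:trade}
Fix $K$ and $r$. For every integer $\sigma$ with $2\le\sigma\le N$, Algorithm \ref{alg} with $\eta=1$ and $M=\lceil5K(1+\log N/\log\sigma)\rceil$ solves \eqref{eq:main} with ratio $140\sigma(\log N+2)$. Consequently, every ratio $\rho$ with $\log^2N\le\rho\le N$ is attained in time $N^{O(\log N/\log\rho)}$.
\end{theorem}

The proof is in Appendix \ref{app:trade}. It arranges the SKUs of each optimal cluster in layers and keeps one layer for each power of $\sigma$. All nodes draw their summaries from these few layers.

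\begin{theorem}\label{thm:scheme}
Fix $K$, $r$ and $\varepsilon\in(0,1]$. Algorithm \ref{alg} with $\eta=1/\lceil100/\varepsilon\rceil$ and a suitable $M=O(K^2\varepsilon^{-2}\log(2/\varepsilon)\log N)$ solves \eqref{eq:main} with ratio $1+\varepsilon$. Its running time is $N^{O(\log N)}$.
\end{theorem}

The proof is in Appendix \ref{app:scheme}. Sampling each class separately would give width $O(\log^2N)$, since a week meets $O(\log N)$ classes with $O(\log N)$ samples each. We remove one logarithm by choosing the cuts so that the numbers of samples telescope along every path of the tree.

Table \ref{tab} compares these bounds with Theorem \ref{thm:lower}. The lower bound in the first row is the case $\rho=\lceil\log N\rceil$. The last row shows that, under ETH and for $K\ge3$ and $r\ge1$, no polynomial-time algorithm has ratio $N^{o(1)}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
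\hline
Ratio & Time attained & Time required\\ \hline
$1+\varepsilon$, or any constant above one & $N^{O(\log N)}$ & $N^{\Omega(\log N/\log\log N)}$\\
$\rho$ as in Theorem \ref{thm:lower}, with $\rho\ge\log^2N$ & $N^{O(\log N/\log\rho)}$ & $N^{\Omega(\log N/\log\rho)}$\\
$N^{1/q}$, for a large fixed $q$ & $N^{O(q)}$ & $N^{\Omega(q)}$\\ \hline
\end{tabular}
\caption{Bounds for fixed $K$ and $r$. The last column assumes ETH, $K\ge3$ and $r\ge1$.}\label{tab}
\end{table}

\section{Conclusions}

We have studied SKU clustering with consecutive selling windows and fixed numbers of clusters and promotional predictors. A single dynamic program covers the range from polynomial ratios in polynomial time to ratio $1+\varepsilon$ in time $N^{O(\log N)}$. Under ETH, for $K\ge3$ and $r\ge1$, its exponent is optimal up to a constant factor for ratios between $\log^2N$ and a fixed power of $N$.

For constant ratios, a factor $\log\log N$ remains between our upper and lower bounds on the exponent. The lower bound does not cover $K=2$, $r=0$, $n=1$, or the case in which all $\ell_i$ are equal.

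\appendix
\section*{APPENDIX}
\section{Proof of Theorems}\label{app}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It suffices to treat $r=1$, since further predictors can be set to zero.

Take a 3-SAT formula with $v$ variables and $m$ clauses. By deleting or repeating clauses and literals, we may assume that $m\ge2$ is even, that $m=O(v^3)$, and that every clause lists three literals. Let $q\in[v]$ and an integer $\alpha\ge2$ be parameters. After adding unused variables, divide the variables into $q$ blocks of $B=\lceil v/q\rceil$ variables each. Put
\[
U=\alpha^{2q},\qquad a_d=\alpha^{q-d}\quad(0\le d\le q),\qquad\text{so that}\qquad\alpha^{2d}a_d^2=U.
\]

Clusters 1 and 2 will have promotional coefficients close to $\beta_1=1$ and $\beta_2=-1$. For $k\in\{1,2\}$, the \emph{$k$-view} of an observation $(x,y)$ is $y-\beta_kx$. An observation is determined by its two views, and also by $y$ and one view. Block $j$ has \emph{level} $d(1,j)=j$ in cluster 1 and level $d(2,j)=q+1-j$ in cluster 2. Clause $h$ is checked by cluster $\kappa(h)$, which is 1 for odd $h$ and 2 for even $h$.

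\subsubsection*{The instance}

The year starts with an \emph{opening week}. Then, for $h=1,\dots,m$, come \emph{gate week} $h$, \emph{check week} $h$ and, if $h<m$, \emph{round} $h$. A round has one \emph{stage} of $B$ weeks for each block. The stages of round $h$ appear in decreasing order of $d(\kappa(h),j)$, which is the increasing order of $d(\kappa(h+1),j)$. Every week is its own season. Thus $P=1+2m+(m-1)qB$, and we set the minimum size to
\[
n=1+mq/2+(m-1)qB.
\]

There are four kinds of SKUs. Except in the opening week, the $\ell_i$ observations of a SKU in one week are identical. Observations that are not specified are $(0,0)$.

\begin{itemize}
\item \emph{Anchor} $k\in\{1,2\}$ has window $[1,P]$ and $\ell_i=2$. In the opening week its observations are $(0,0)$ and $(6U,6\beta_kU)$. In each gate week $h$ with $\kappa(h)=k$, it has $y=0$ and $k$-view $a_0$.

\item There is a \emph{carrier} $(h,j,\xi,\lambda)$ for each clause $h$, block $j$, assignment $\xi\in\{0,1\}^B$ to the block, and $\lambda\in[3]$, unless literal $\lambda$ of clause $h$ belongs to block $j$ and is false under $\xi$. Let $k=\kappa(h)$ and $d=d(k,j)$. The carrier has $\ell_i=\alpha^{2d}$, and $y=0$ throughout.

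Its window starts with the stage of block $j$ in round $h-1$, or with gate week 1 if $h=1$. It ends with the stage of block $j$ in round $h$, or with check week $m$ if $h=m$. Its $k$-view is $a_0$ in gate week $h$, $\lambda a_1$ in check week $h$, and $\xi_ba_d$ in week $b$ of each stage of block $j$ in its window.

\item Each week of each stage has two \emph{messengers}, whose window is that week and which have $\ell_i=U$. In a stage of block $j$, messenger $\mu\in\{0,1\}$ has 1-view $\mu\,a_{d(1,j)}$ and 2-view $(1-\mu)\,a_{d(2,j)}$.

\item There are $(K-2)n$ \emph{fillers}. Each has the single observation $(3a_0,0)$, in gate week 1.
\end{itemize}
Outside the opening week, all views are integers and $|x|\le3a_0$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\OPT\le18PU/\alpha^2$.
\end{lemma}

\noindent\textit{Proof:} Let $\xi^1,\dots,\xi^q$ be the blocks of a satisfying assignment, and let literal $\lambda_h$ of clause $h$ be true. Cluster $k\in\{1,2\}$ takes anchor $k$ and the carriers $(h,j,\xi^j,\lambda_h)$ with $\kappa(h)=k$. In week $b$ of a stage of block $j$, cluster 1 takes messenger $\xi^j_b$ and cluster 2 takes the other one. Both clusters have $n$ members.

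Each other cluster takes $n$ fillers, and cluster 3 also takes the remaining carriers. All responses in these clusters are zero, so they have no error.

For cluster $k\in\{1,2\}$, use the promotional coefficient $\beta_k$. In the opening week and the gate weeks all its $k$-views agree, so there is no error. In check week $h$, give cluster $\kappa(h)$ the seasonal coefficient $\lambda_ha_1$ and give the other cluster zero. Only anchor $\kappa(h)$ has an error, and it is at most $18a_1^2=18U/\alpha^2$.

In week $b$ of a stage of block $j$, use the seasonal coefficient $\xi^j_ba_d$, where $d=d(k,j)$. This fits the messenger and the carrier of block $j$ exactly. By the order of the stages, the other carriers of cluster $k$ that are present have distinct levels below $d$. They and the anchor have $k$-view zero, and together they have at most
\[
2+\sum_{1\le d'<d}\alpha^{2d'}\le2\alpha^{2(d-1)}
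\]
observations in this week. Their error is at most $2U/\alpha^2$ in each of the two clusters. No week therefore contributes more than $18U/\alpha^2$. \qed

\begin{lemma}\label{lem:no}
If $\OPT<U/8$, then the formula is satisfiable.
\end{lemma}

\noindent\textit{Proof:} Take an optimal solution. If anchor $k$ lies in a cluster with promotional coefficient $\beta$, its opening week contributes at least $18U^2(\beta-\beta_k)^2$. Hence $|\beta-\beta_k|<1/(12a_0)$. The two anchors thus lie in different clusters, which we number 1 and 2 accordingly.

Suppose that two SKUs of cluster $k\in\{1,2\}$ share a later week, that each has at least $\ell$ observations in it, and that their $k$-views differ by $\Delta\ge1$. Their values of $y-\beta x$ then differ by at least $\Delta-6a_0/(12a_0)\ge\Delta/2$. Whatever the seasonal coefficient, they contribute at least $\ell\Delta^2/8$. Therefore
\begin{equation}\label{eq:conflict}
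\ell\Delta^2<U .
\end{equation}
This restricts cluster $k$ in three ways.
\begin{enumerate}[noitemsep]
\item It contains no filler and no carrier with $\kappa(h)\ne k$. In a gate week, the $k$-view of such a SKU differs from that of the anchor by at least $a_0$.
\item It contains at most one messenger from each week, since the two have $\ell_i=U$ and different $k$-views.
\item Its carriers for one clause $h$ share the same $\lambda$, by check week $h$ and $\alpha^2a_1^2=U$. Two of them for the same block would then differ in a bit of $\xi$, which \eqref{eq:conflict} excludes in a stage of that block. So it contains at most one carrier for each pair $(h,j)$.
\end{enumerate}
These limits, with one for the anchor, add up to $n$. The minimum size forces equality in all of them. In particular, each pair $(h,j)$ has exactly one carrier in cluster $\kappa(h)$, and each pair of messengers is split between clusters 1 and 2.

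Consider week $b$ of the stage of block $j$ in round $h$, and let messenger $\mu$ lie in cluster 1. For both $k=1$ and $k=2$, the messenger in cluster $k$ has $k$-view $\mu\,a_{d(k,j)}$. By \eqref{eq:conflict}, the chosen carriers for $(h,j)$ and $(h+1,j)$ both have $\xi_b=\mu$. So the assignment $\xi^j$ carried for block $j$ does not depend on $h$.

Finally, let $\lambda$ be the common index of the chosen carriers for clause $h$, and let literal $\lambda$ belong to block $j$. The carrier $(h,j,\xi^j,\lambda)$ exists, so this literal is true. Hence $\xi^1,\dots,\xi^q$ satisfy every clause. \qed

\subsubsection*{The parameters}

Given a number $\rho\ge2$, let $\alpha$ be the least integer with $\alpha^2>144\rho P$. By the two lemmas, a partition within a factor $\rho$ of the optimum has error below $U/8$ exactly when the formula is satisfiable.

We have $P=O(v^4)$. There are $2^Bv^{O(1)}$ SKUs, each with at most $PU$ observations of $O(\log U)$ bits. Hence, for a constant $C_1\ge1$, the logarithm of the length of the instance is at most
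\begin{equation}\label{eq:length}
C_1\bigl(v/q+q\log(\rho v)\bigr).
\end{equation}
The instance can be written down in time polynomial in its length.

Let $C_2=64C_1^2$ and $\gamma\le1/(6C_1)$, and suppose that an algorithm as in the theorem exists. For large $v$, let $\Lambda$ be the least integer with $\Lambda\ge\sqrt v$ and $\Lambda^2\ge C_2v\log\rho(2^\Lambda)$. It exists because $\log\rho(2^\Lambda)\le\gamma\Lambda$. Put $N=2^\Lambda$ and $\rho=\rho(N)$. Minimality of $\Lambda$ and monotonicity of the function $\rho$ give
\[
\Lambda^2\le4C_2v\log\rho .
\]
Also $v\le\Lambda^2\le\rho^2$. With $q=\lceil\sqrt{v/\log\rho}\,\rceil$, the quantity \eqref{eq:length} is therefore at most
\[
C_1\bigl(4\sqrt{v\log\rho}+3\log\rho\bigr)\le C_1\bigl(4/\sqrt{C_2}+3\gamma\bigr)\Lambda\le\Lambda .
\]

The instance thus has length at most $N$, and the algorithm runs on it in time $O(2^{\gamma\Lambda^2/\log\rho})=O(2^{4\gamma C_2v})$. Building the instance and evaluating the answer take time $2^{O(\Lambda)}$, where $\Lambda\le\gamma\Lambda^2/\log\rho\le4\gamma C_2v$. So 3-SAT is decided in time $2^{O(\gamma v)}$, with an implied constant independent of $\gamma$. This contradicts ETH when $\gamma$ is small enough. \qed

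\subsection{Proof of Lemma \ref{lem:disc}}\label{app:disc}

We use the following result of \cite{DW}. Let $X$ have full column rank $d$, and let $\beta^*$ minimize $L(\beta)=\|X\beta-b\|^2$. Draw a set $S$ of $d$ rows with probability proportional to $\det(X_S)^2$. Then $\beta_S=X_S^{-1}b_S$ satisfies
\[
\mathbb E\beta_S=\beta^*,\qquad\mathbb EL(\beta_S)\le(d+1)L(\beta^*).
\]
Since $L(\beta)-L(\beta^*)=\|X(\beta-\beta^*)\|^2$, the average of $s$ independent draws has expected loss at most $(1+d/s)L(\beta^*)$.

Fix a cluster $C$. If a season contains $p\ge1$ of its observations, then minimizing over the seasonal coefficient leaves the error
\[
\frac1p\sum_{\{o,o'\}}\bigl((y_o-y_{o'})-\beta^\top(x_o-x_{o'})\bigr)^2,
\]
where the sum is over pairs of these observations. So $\SSE(C)$ is the optimum of a weighted least squares problem in $\beta$ alone. Its equations are among the at most $N^2$ equations $\beta^\top(x_o-x_{o'})=y_o-y_{o'}$, and its rank is some $d\le r$.

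If $d=0$, take $\beta=0$. Otherwise, apply the quoted result within the row space. Each $\beta_S$ is the minimum-norm solution of $d$ independent equations, and it does not depend on their weights. We therefore list zero and all averages of $r/\eta$ minimum-norm solutions of at most $r$ independent equations, with repetitions allowed. One of these vectors loses a factor of at most $1+\eta$.

For each listed $\beta$, let $\mathcal C$ consist of all averages of $1/\eta$ residuals $y_o-\beta^\top x_o$, again with repetitions. Apply the quoted result to each season, with $X$ a column of ones. It shows that restricting the seasonal coefficients to $\mathcal C$ loses at most another factor $1+\eta$. \qed

\subsection{A Bound on the Value of a Plan}

The following notation serves both remaining proofs. Fix an optimal partition, and let $k(i)$ be the cluster of SKU $i$. Choose pairs $(\beta_k,\mathcal C_k)$ and seasonal coefficients $c^*_{kt}$ by Lemma \ref{lem:disc}. Their error $E$ is at most $(1+\eta)^2\OPT$. Let $e_{it}$ be the average residual of SKU $i$ in week $t$ under these coefficients, with $e_{it}=0$ for $t\notin W_i$. Then
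\begin{equation}\label{eq:res}
\sum_{i,t}\ell_ie_{it}^2\le E .
\end{equation}
We often regard SKU $i$ as $\ell_i$ \emph{copies}, each with window $W_i$ and residuals $e_{it}$.

We consider only plans in which $\nu_{vk}$ is the number of $i\in B_v$ with $k(i)=k$, and in which $w^A_{ik}=0$ unless $k=k(i)$. To give weight to SKU $i$, or to one of its copies, means to add that weight to $w^A_{i,k(i)}$. Weight given to a SKU whose window misses $A$ is discarded.

A \emph{term} consists of a node $v$, a part $A$ of $v$, a week $t\in A$ and a cluster $k$. For a term, define
\begin{align*}
Q_0&=\sum\ell_i,&V_0&=\sum\ell_ie_{it},&F_0&=\sum\ell_ie_{it}^2&&\text{over }i\in B_v\text{ with }k(i)=k,\ t\in W_i,\\
Q_1&=\sum w^A_{ik},&V_1&=\sum w^A_{ik}e_{it},&F_1&=\sum w^A_{ik}e_{it}^2&&\text{over all }i\text{ with }t\in W_i.
\end{align*}
By \eqref{eq:res}, the sum of $F_0$ over all terms is at most $E$.

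\begin{lemma}\label{lem:excess}
Suppose that every term has $Q_1>Q_0$ or $Q_1=Q_0=0$. Put $X=(V_0-V_1)^2/(Q_1-Q_0)$ in the first case and $X=0$ in the second. Then the value of the plan is at most $E+\sum X$, where the sum is over all terms.
\end{lemma}

\noindent\textit{Proof:} Use the optimal partition in \eqref{eq:price} and $c^*$ in \eqref{eq:value}. For $k=k(i)$ and $t\in W_i$ we have
\[
g_{ikt}(c^*_{kt}+\Delta)=g_{ikt}(c^*_{kt})+\Delta^2-2e_{it}\Delta .
\]
So the least feasible $\varphi_{kt}$ satisfies
\[
\varphi_{kt}+S^{w^A}_{kt}(c^*_{kt})\le\sum_{i\in B_v,\,k(i)=k}\ell_i\,g_{ikt}(c^*_{kt})+\sup_{\Delta\in\mathbb R}\bigl\{(Q_0-Q_1)\Delta^2-2(V_0-V_1)\Delta\bigr\}.
\]
The supremum equals $X$. Summing over all terms proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:trade}}\label{app:trade}

Cut every interval of the tree at a middle week. Each week then lies in the intervals of at most $D=\log N+2$ nodes, including $v_0$.

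\subsubsection*{Layers}

From a nonempty family of copies, select a \emph{layer} greedily. Let $p$ be the first week in the union of their windows that no selected copy covers. Among the copies whose windows contain $p$, select one that ends last. The interval from $p$ to its end is its \emph{segment}. Repeat until the union is covered, and number the selected copies and their segments from left to right.

Suppose that a window of the family meets segment $j$ and continues beyond it. It then contains the first week of segment $j+1$, so it ends no later than that segment. Hence every window of the family lies in at most two consecutive segments. In particular, the window of selected copy $j$ lies in segments $j-1$ and $j$, and each week lies in at most two selected windows.

Fix a cluster $k$. From all copies of its SKUs, select layer 1 and remove it, then select layer 2, and so on. The \emph{depth} of a SKU is the number of the layer that contains its last copy. For each $z\in\{1,\sigma,\sigma^2,\dots\}$ with $z\le N$, \emph{group} $z$ consists of the SKUs with depth in $[z,\sigma z)$. In any week, group $z$ has at most $2\sigma z$ copies present.

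The error of a layer is the sum of $\sum_te_{it}^2$ over its copies. For a nonempty group $z$, choose a layer of least error among those with numbers in $(z/2,z]$, and call its copies the \emph{leaders} of the group. This range contains at least $z/2$ layers, and the ranges for different $z$ are disjoint. By \eqref{eq:res},
\begin{equation}\label{eq:leaders}
\sum_k\sum_z z\cdot(\text{error of the leaders of group }z\text{ of cluster }k)\le2E .
\end{equation}
Every SKU of group $z$ still had a copy in the family when these leaders were selected.

\subsubsection*{The plan and its value}

Suppose that the class of node $v$ contains SKUs of group $z$. Their windows all contain the cut of $v$. So they lie within the leader segment that contains the cut and its at most two neighbors. In every part of $v$, give weight $4\sigma z$ to each of these at most three leaders. Do this for all clusters and groups.

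Every term now has $Q_1\ge2Q_0$. If $Q_1>0$, the Cauchy--Schwarz inequality gives
\[
X\le\frac{4(V_0^2+V_1^2)}{Q_1}\le\frac{4(Q_0F_0+Q_1F_1)}{Q_1}\le2F_0+4F_1 .
\]
Each week is charged by at most $D$ nodes, so \eqref{eq:leaders} gives $\sum F_1\le8\sigma DE$. By Lemma \ref{lem:excess} and $E\le4\OPT$, the value of the plan is at most
\[
(3+32\sigma D)E\le140\sigma D\,\OPT .
\]

\subsubsection*{The width}

Fix a cluster, a group, and a part $A=[x,y]$ in the tree. Let $j(u)$ be one plus the number of leader segments that end before week $u$. The window of leader $j$ can meet $A$ only if $j(x)\le j\le j(y)+1$. A node with cut $t$ uses only leaders with $|j-j(t)|\le1$.

Each node that contributes to the load of $A$ has $t\le x$ or $t\ge y$. In the first case $j\le j(x)+1$, and in the second $j\ge j(y)-1$. So at most five leaders of this group occur in the load. The summaries of $v_0$ use at most three. Every entry is at most $P\sum_z4\sigma z\le8N^3$. The width is therefore at most $5K(1+\log N/\log\sigma)$, and Lemma \ref{lem:dp} proves the first assertion.

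For the second, take $\sigma=\lfloor\rho/(140D)\rfloor$. If $\rho\ge\log^2N$ and $N$ is large, then $\sigma\ge\rho^{1/3}\ge2$. \qed

\subsection{Proof of Theorem \ref{thm:scheme}}\label{app:scheme}

Put $\delta=\eta^2$. We construct a random plan that always has small width and has a small expected value.

\subsubsection*{The cut tree}

For a nonempty interval $J\subseteq[1,P]$, define
\[
f_k(J)=\frac1N+\sum_{i:\ k(i)=k,\ W_i\supseteq J}\frac{\ell_i}{|W_i|},\qquad\Phi(J)=\log|J|-\sum_{k=1}^K\log f_k(J).
\]
Each of the $K+1$ summands of $\Phi$ is nondecreasing under inclusion. Since $1/N\le f_k\le N+1$, any two values of $\Phi$ differ by at most $H=(3K+1)\log N$.

Cut $R=[x,y]$ at the first week $t$ for which $t=y$ or $\Phi([x,t])\ge\Phi([t+1,y])$. The interval $A$ of either child then satisfies
\begin{equation}\label{eq:balance}
\Phi(A)\le\Phi(R\setminus A).
\end{equation}

\begin{lemma}\label{lem:path}
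Let $u\in[1,P]$. Let $R_1\supset\dots\supset R_h$ be the intervals of the tree that contain $u$, with cuts $t_1,\dots,t_h=u$. Let $J_s$ be the interval with endpoints $u$ and $t_s$. Then $h\le H+1$, and there are numbers $\lambda_1,\dots,\lambda_{h-1}\ge0$ with sum at most $4H$ such that
\begin{equation}\label{eq:lambda}
f_k(J_s)\,|R_s|\le2^{\lambda_s}f_k(R_s)\,|R_s\setminus R_{s+1}|\qquad\text{for all }s<h\text{ and }k\in[K].
\end{equation}
\end{lemma}

\noindent\textit{Proof:} Let $d_s=\Phi(R_s)-\Phi(R_{s+1})$, so that $\sum d_s\le H$. One of $R_{s+1}$ and $R_s\setminus R_{s+1}$ has at most half the length of $R_s$. By \eqref{eq:balance}, $d_s\ge1$, and hence $h\le H+1$. Again by \eqref{eq:balance} and the monotonicity of the summands,
\[
\log\frac{|R_s|}{|R_s\setminus R_{s+1}|}\le\Phi(R_s)-\Phi(R_s\setminus R_{s+1})\le d_s,\qquad\log\frac{f_k(J_s)}{f_k(R_s)}\le\Phi(R_s)-\Phi(J_s).
\]
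So \eqref{eq:lambda} holds with $\lambda_s=d_s+\Phi(R_s)-\Phi(J_s)$.

Write $R_s=[x_s,y_s]$, and suppose that $u<t_s$. Then $[u,y_s]$ contains $R_s\setminus R_{s+1}$, so $\Phi(R_s)-\Phi([u,y_s])\le d_s$. Also $J_s$ contains $[u,y_{s+1}]$. Therefore
\[
\lambda_s\le2d_s+\Phi([u,y_s])-\Phi([u,y_{s+1}]).
\]
The differences $\Phi([u,y_s])-\Phi([u,y_{s+1}])$ are nonnegative for every $s<h$, and they sum to at most $H$. If $u>t_s$, the same argument applies to the intervals $[x_s,u]$. Hence $\sum\lambda_s\le2H+H+H$. \qed

\subsubsection*{The summaries}

Fix a node $v$ with interval $R$, a part $A$ of $v$, and a cluster $k$. Put $a=0$ if $v=v_0$, and otherwise
\[
a=\bigl\lfloor(f_k(R)-1/N)\,|R\setminus A|\bigr\rfloor .
\]
List the copies of the SKUs $i\in B_v$ with $k(i)=k$ in decreasing order of $|W_i\cap A|$. All these windows contain the cut. So, in any week of $A$, the copies that are present form an initial segment of the list. We choose the weights in two steps.
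\begin{enumerate}
\item Skip the first $\lfloor\delta a\rfloor$ copies, or all of them if there are fewer. Divide the rest into consecutive blocks. A block that starts at position $p$ has $\max\{1,\lfloor\delta p\rfloor\}$ copies, except that the last block may be shorter. Draw one copy uniformly and independently from each block, and give it weight $1+\eta$ times the size of its block.
\item If $a\ge1$, draw a SKU $i_0$ among those with $k(i)=k$ and $W_i\supseteq R$, with probability proportional to $\ell_i/|W_i|$. Give it weight $\eta a$. It stands in for the skipped copies.
\end{enumerate}
All weights are multiples of $\eta$. Since $a\le N$, no entry of a summary exceeds $3N$, and no entry of a load exceeds $3N^2$.

\subsubsection*{The width}

The first block starts at $p_0=\lfloor\delta a\rfloor+1$, and successive starting positions grow by a factor of at least $1+\delta/2$. So, for $Q\ge p_0$, at most $1+(2/\delta)\log(Q/p_0)$ blocks meet the first $Q$ copies. For $Q<p_0$ none do. In particular, every summary has $O(K\delta^{-1}\log N)$ nonzero entries.

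Take $u$ and $s<h$ as in Lemma \ref{lem:path}, and consider the part $R_{s+1}$ of the node with interval $R_s$. A SKU of its class that is present in week $u$ has $J_s\subseteq W_i\subseteq R_s$. Hence at most $f_k(J_s)|R_s|$ copies of the list for cluster $k$ are present. On the other hand,
\[
p_0\ge\max\{1,\delta a\}\ge\frac\delta3(a+2)\ge\frac\delta3f_k(R_s)\,|R_s\setminus R_{s+1}| .
\]
By \eqref{eq:lambda}, at most $2+(2/\delta)(\lambda_s+\log(3/\delta))$ of the SKUs drawn for this part and this cluster are present in week $u$.

Sum this bound over $s$ and $k$, and add the summary of the part $\{u\}$ of the last node. By Lemma \ref{lem:path}, the summaries of all parts in the tree that contain $u$ have, in total,
\[
O\bigl(K\delta^{-1}\log(1/\delta)\,H\bigr)=O\bigl(K^2\varepsilon^{-2}\log(2/\varepsilon)\log N\bigr)
\]
nonzero entries for SKUs present in week $u$.

Now consider the load of a part $[x,y]$. Each SKU in it has a window that meets $[x,y]$ and contains the cut of the node that drew it. That cut is at most $x$ or at least $y$, so the window contains $x$ or $y$. The width is therefore at most twice the last bound.

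\subsubsection*{The value}

Consider a term $(v,A,t,k)$. The copies present in week $t$ are the first $Q_0$ of the list. A block that meets them has one copy or at most $\delta Q_0$ copies, and at most one block is only partly present. Hence
\[
Q_1\ge(1+\eta)(Q_0-\delta a-\delta Q_0)+\eta a .
\]
Since $\delta=\eta^2$ and $\eta\le1/4$, this gives
\begin{equation}\label{eq:margin}
Q_1-Q_0\ge(\eta-2\delta)(Q_0+a)\ge\tfrac\eta2(Q_0+a).
\end{equation}
If $Q_0+a=0$, then $Q_1=0$. So Lemma \ref{lem:excess} applies to every outcome.

Write $V_0=V'+V''$, where $V'$ comes from the skipped copies and $V''$ from the blocks. Let $Y$ be the sum, over the blocks, of the size of the block times the residual of the drawn copy in week $t$. Then $\mathbb EY=V''$ and
\[
V_0-V_1=V'-\eta V''-(1+\eta)(Y-V'')-\eta a\,e_{i_0t},
\]
where the last summand is absent if $a=0$.

The Cauchy--Schwarz inequality gives $V'^2\le\delta aF_0$ and $V''^2\le Q_0F_0$. A block of one copy adds no variance to $Y$. A block of $b\ge2$ copies adds at most $b$ times the sum of its squared residuals. Hence $\operatorname{Var}Y\le\delta Q_0F_0$. Finally,
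\[
a\,\mathbb Ee_{i_0t}^2\le G,\qquad\text{where}\qquad G=\sum_{i:\ k(i)=k,\ W_i\supseteq R}\frac{|R\setminus A|}{|W_i|}\,\ell_ie_{it}^2
\]
for a node of the tree, and $G=0$ for $v_0$. Combining these bounds, we obtain
\[
\mathbb E(V_0-V_1)^2\le4\bigl(\delta aF_0+\eta^2Q_0F_0+4\delta Q_0F_0+\eta^2aG\bigr)\le20\eta^2(Q_0+a)(F_0+G).
\]
With \eqref{eq:margin}, this gives $\mathbb EX\le40\eta(F_0+G)$.

It remains to sum $G$ over the terms. Fix a SKU $i$ and a week $t$. Consider the nodes of the tree with $t\in R\subseteq W_i$, and in each of them let $A$ be the part that contains $t$. These nodes lie on one path, so the sets $R\setminus A$ are disjoint subsets of $W_i$. The coefficients $|R\setminus A|/|W_i|$ therefore sum to at most one. By \eqref{eq:res}, $\sum G\le E$.

By Lemma \ref{lem:excess}, some outcome is a plan of value at most
\[
(1+80\eta)E\le(1+80\eta)(1+\eta)^2\OPT\le(1+\varepsilon)\OPT .
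\]
Lemma \ref{lem:dp} completes the proof. \qed

\end{document}
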